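\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\obs}{\mu^{\mathrm{obs}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}

\title{On the Stability Assumption of Synthetic Control Methods:\\
Identification When Every Population Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic control (SC) methods predict the untreated outcome of one population from the outcomes of others. Shi, Sridhar, Misra and Blei justified them with a model of individuals of $R$ latent types, assuming that each population's type distribution never changes. This paper asks whether that assumption is needed. We let every population drift by its own unknown Markov chain, leave the outcome mechanism free in every period, and observe only group averages. Fixed weights then fail for any number of donors. Yet $n\ge R$ donors still identify the causal effect, through time-varying weights that the averages determine. The required number of pre-treatment periods has a threshold,
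\[
T^*=R^2-1+\left\lfloor \frac{R^2(R-1)}{n-R+1}\right\rfloor .
\]
For almost all parameters, the identified set contains an interval below $T^*$, is finite at $T^*$, and is a single point above $T^*$. In five small cases we prove the last claim only for a longer history. With $n=R\ge7$, exactly $R^3$ periods are necessary and sufficient. We also prove identification under migration, births and deaths, and show that auxiliary outcomes can make the required history linear in $R$.
\end{abstract}

\section{Introduction}

Synthetic control (SC) methods \cite{AG03,ADH10} are a standard way to evaluate a policy that one region adopted and other regions did not.

Take the best-known example. California began a tobacco control program in 1989. We observe its per-capita cigarette sales, and those of 38 states without such a program, for the 19 preceding years. SC finds a weighted combination of these \emph{donors} that tracks the \emph{target}, California, before the program. It then reuses the weights to predict what California's sales would have been in 1989.

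Why should the weights carry over? Shi, Sridhar, Misra and Blei \cite{SSMB22} answer by looking inside the states. Each resident has one of $R$ unobserved types, and in any given year residents of the same type behave alike in all states. If the mix of types in every state is constant over time, then $R$ suitable donors reproduce California's mix, and hence its outcome, with one set of weights.

Constancy is a demanding assumption. Over two decades states become older, richer and more educated, each at its own pace. Because types are unobserved, we cannot adjust for these changes directly. A change in a state's average could come from who lives there or from how each type behaves.

The purpose of this paper is to remove the assumption. We let the mix of types in each state follow that state's own unknown Markov chain, and we leave behavior unrestricted over time.

The key idea is that, whatever the behavior in a given year, that year's averages lie in an $R$-dimensional subspace set by the populations alone. We see only one point of each subspace. But the subspaces move by a fixed law, and sufficiently many points determine their motion. This has three consequences.

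First, drift costs no additional donors. With $R$ donors we can identify the counterfactual from the averages, although the panel has full rank and fixed weights fail. The conclusion is also stronger than the existence of weights, since the weights are functions of the observed data.

Second, drift does cost history, and we determine how much. Theorem~\ref{thm:main} gives the exact threshold for a finite identified set, for every number of types and donors. Outside five small cases, one more period gives a unique answer.

Finally, identification does not depend on the states being closed populations. Theorem~\ref{thm:migration} allows births, deaths and migration between all groups, including the target.

\paragraph{Organization.}
Section~\ref{sec:related} reviews related work, and Section~\ref{sec:data} defines the data and the estimand. Section~\ref{sec:model} introduces the model, states the identification results and discusses their implications. Section~\ref{sec:aux} treats auxiliary covariates, and Section~\ref{sec:discussion} lists limitations. The proofs are in the appendices.

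\subsection{Related Work}\label{sec:related}

This paper builds on the fine-grained model of \cite{SSMB22}. Later work relaxes other parts of the SC argument while keeping the relation between target and donors fixed over time. Nazaret, Shi and Blei \cite{NSB23} bound the error when the target is not a mixture of the donors, with stable type distributions. Zeitler, Vlontzos and Gilligan-Lee \cite{ZVG23} derive a time-invariant bridge function from time-invariant mechanisms. Liu \cite{Liu25} finds the identified set when fixed weights match the target's trends. Rodriguez-Deniz and Blei \cite{RB26} identify the counterfactual when the pre-treatment donor block has the same rank as the whole panel. In our model that rank condition fails for the panel of averages at every panel size (Proposition~\ref{prop:fixed}).

This paper also relates to SC with time-varying weights. Brodersen et al.\ \cite{BGKRS15} and Klinenberg \cite{Kli23} place a state-space model on the weights, and \cite{TD26} derives weights from a tensor model of time-varying loadings. Here the motion of the weights comes from unobserved individuals, and the question is when a finite panel determines it exactly. We know of no earlier identification threshold for this problem. Generic identification of a different model, the dynamic panel with interactive effects, is studied in \cite{BM25}.

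Finally, the proofs borrow from algebraic work on identifiability. That one generic experiment beyond the parameter count can suffice goes back to Sontag \cite{Son02}; see also \cite{RP27}. Those results choose experiments generically or assume a full Jacobian rank. Our observation dates are fixed, and the rank has to be proved. Jacobian and field arguments are standard in matrix completion \cite{KTT15}, as is the use of a redundant row or column to pass from finitely many solutions to one \cite{JJT16,PBN16}. Computing ranks by degeneration is familiar from secant varieties \cite{Dra08}, and towers of shifted fields come from difference algebra \cite{Coh65}. The main new steps are the rank calculation in Lemma~\ref{lem:rank} and the recovery of the dynamics from the weights in Appendix~\ref{app:dynamics}.

\section{Data and Problem Formulation}\label{sec:data}

\subsection{Fine-Grained Potential Outcomes}

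There are groups $j=1,\dots,J$ and periods $t=1,\dots,T$. Group $1$ is the target. The donors are $D=\{2,\dots,J\}$, and $n=|D|$. The first $T_0=T-1$ periods precede the intervention, and only the target is treated in period $T$.

As in \cite{SSMB22}, a group is a distribution of individuals. Individual $i$ has potential outcomes $Y_{ijt}(0),Y_{ijt}(1)$ and unobserved causes $X_{ijt}$. We write $\mu_{jt}=\E{Y_{jt}(0)}$ for the average over individuals.

\subsection{The Observed Data}

We assume no anticipation and no effect of the intervention on the donors. The data then reveal $\E{Y_{1T}(1)}$ and
\[
\obs=\big(\mu_{jt}:(j,t)\neq(1,T)\big).
\]
Since the question is one of identification, we treat these averages as known. Section~\ref{sec:implications} comments on sampling error.

\subsection{Causal Estimand}

The estimand is $\tau_T=\E{Y_{1T}(1)}-\mu_{1T}$, so the task is to recover $\mu_{1T}$. The \emph{identified set} $\cM$ consists of the values of $\mu_{1T}$ under all parameters of the model that reproduce $\obs$. The effect is identified when $\cM$ is a single point.

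\section{A Fine-Grained Model with Drifting Populations}\label{sec:model}

We first review the stable model. We then weaken its invariance assumptions, state the results, and discuss what they imply.

\subsection{Synthetic Controls with Stable Populations}

Split the causes as $X=(U,S)$, where $S\in\{1,\dots,R\}$ collects those whose distribution differs between groups. We call $S$ the \emph{type}, and take $R\ge2$ as known. Let the row vector $p_j(t)$ be its distribution in group $j$ at time $t$.

The theorem of \cite{SSMB22} assumes an independent causal mechanism (A1), that $p_j(t)$ does not depend on $t$ (A2), that $n\ge R$ (A3), and that every type occurs in some donor (A4). It concludes that there are weights with
\begin{equation}\label{eq:fixed}
\mu_{1t}=\sum_{j\in D}\beta_j\,\mu_{jt}\qquad\text{for all }t\le T .
\end{equation}

\begin{remark}
The proof in \cite{SSMB22} uses linear independence of $R$ donor distributions, which A3 and A4 do not imply. For example, \eqref{eq:fixed} fails if two donors both have distribution $(\frac12,\frac12)$, the target has $(\frac14,\frac34)$, and the two types have mean outcomes $1$ and $-1$. We state the needed condition as A3$'$ below.
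\end{remark}

\subsection{Invariance Assumptions}

We keep A1 and weaken A2.

\begin{description}
\item[A1. (Independent Causal Mechanism)] For all $j$ and $t$,
\[P_{jt}(X,Y(0))=P_{jt}(X)\,P_t(Y(0)\mid X).\]
\item[A2$'$. (Drifting Distributions)] We have $P_{jt}(X)=P_{jt}(S)P_t(U\mid S)$, and each group has an unknown stochastic matrix $K_j$ such that
\[p_j(t+1)=p_j(t)K_j .\]
\end{description}

In words, Californians change type at one set of rates and Nevadans at another. Assumption A2 is the case $K_j=\Id$. Let $\lambda_t\in\R^R$ be the column vector with entries $\mathbb{E}_t[Y(0)\mid S=s]$. By A1 and A2$'$ it is the same in all groups, so
\begin{equation}\label{eq:model}
\mu_{jt}=p_j(t)\lambda_t=p_j(1)K_j^{t-1}\lambda_t .
\end{equation}
The parameters are $\theta=(p_j(1),K_j)_{j\le J}$, which ranges over a product $\Theta$ of simplices, and $\lambda=(\lambda_t)_{t\le T}\in\R^{RT}$. Nothing links the mechanisms of different periods. ``Almost every'' refers to Lebesgue measure on these sets.

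\begin{description}
\item[A3$'$. (Spanning Donors)] For each $t\le T$, the vectors $p_j(t)$, $j\in D$, span $\R^R$.
\end{description}

If $n\ge R$, then A3$'$ holds for almost every $\theta$. Even so, classical SC breaks down.

\begin{proposition}[Fixed Weights Fail]\label{prop:fixed}
Assume A1 and A2$'$. For almost every $(\theta,\lambda)$, every minor of the matrix $(\mu_{jt})$ is nonzero. Hence if $n<T$, no weights satisfy \eqref{eq:fixed}. If $n\ge T$, every real number is the prediction of some weights that fit all pre-treatment periods exactly.
\end{proposition}

\subsection{Causal Identifiability}

Under A3$'$ we can write $p_1(t)=\sum_{j\in D}\beta_j(t)p_j(t)$ in each period, and so
\begin{equation}\label{eq:varying}
\mu_{1t}=\sum_{j\in D}\beta_j(t)\,\mu_{jt}\qquad\text{for all }t\le T .
\end{equation}
With stable populations these weights can be taken constant, which recovers \eqref{eq:fixed}. With drift, the difficulty is to learn them. Each pre-treatment period supplies one equation for its own weights, and period $T$ supplies none. For $n\ge R$ define
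\[
T^*=R^2-1+\left\lfloor \frac{R^2(R-1)}{n-R+1}\right\rfloor .
\]

\begin{theorem}[Causal Identifiability under Drift]\label{thm:main}
Assume A1, A2$'$ and $n\ge R$. The following hold for almost every $(\theta,\lambda)$.
\begin{enumerate}
\item[(a)] If $T_0<T^*$, then $\cM$ contains an open interval.
\item[(b)] If $T_0\ge T^*$, then $\cM$ is finite.
\item[(c)] Suppose $T_0>T^*$. In the five cases $n=R=2,3,4,5,6$, suppose further that $T_0\ge13,\,43,\,88,\,151,\,231$, respectively. Then $\cM$ is a single point. Moreover, \eqref{eq:varying} holds with weights that are rational functions of $\obs$, and these functions depend only on $(R,J,T)$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(d)] If $n=R\ge3$ and $T_0=T^*=R^3-1$, then $\cM$ has at least two points on a nonempty open set of parameters.
\end{enumerate}
If instead $n<R$, then $\cM=\R$ almost everywhere, for every $T_0$.
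\end{theorem}

The proof is in Appendix~\ref{app:main}. By (a), (c) and (d), when $n=R\ge7$ the effect is identified almost everywhere \emph{if and only if} $T_0\ge R^3$. The null set restricts only the true parameter. The competing parameters that define $\cM$ are arbitrary, and need not satisfy A3$'$.

Theorem~\ref{thm:main} treats groups as closed. Its null set may also contain special dynamics, such as stable ones. The next result addresses both points, using the multiregional projection model of demography \cite{Rog75}.

\begin{description}
\item[A2$''$. (Migration, Births and Deaths)] We have $P_{jt}(X)=P_{jt}(S)P_t(U\mid S)$. The row vector $N(t)=(N_1(t),\dots,N_J(t))\in\R_{\ge0}^{JR}$ of population masses by group and type satisfies $N(t+1)=N(t)A$ for an unknown nonnegative matrix $A$. Each group has positive mass $N_j(t)\one$ for $t\le T$, and $p_j(t)=N_j(t)/(N_j(t)\one)$.
\end{description}

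Now $\theta=(N(1),A)$ has $\kappa=JR(JR+1)$ coordinates. A block-diagonal stochastic $A$ gives A2$'$, and $A=\Id$ gives A2.

\begin{theorem}[Causal Identifiability under Migration]\label{thm:migration}
Assume A1, A2$''$ and $n\ge R$, and define $\cM$ within this larger model.
\begin{enumerate}
\item[(a)] If $T_0\ge2\kappa+\kappa\log_2((R+1)\kappa)$, then $\cM$ is a single point for almost every $(\theta,\lambda)$.
\item[(b)] If $T_0\ge(\kappa+1)\big(\binom{JR+R}{R+1}^2+1\big)$, then for \emph{every} $\theta$ satisfying A3$'$, $\cM$ is a single point for almost every $\lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:migration}. We do not claim that these two bounds are sharp. Some condition on $\lambda$ is unavoidable: if all types behave alike before the intervention, the data say nothing about the target's population.

\subsection{Implications}\label{sec:implications}

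\paragraph{Low rank is not needed.}
SC is usually justified by a low-rank panel. Here the panel has full rank even with two types, and the missing entry is still determined.

\paragraph{Trading donors for history.}
The threshold falls from $R^3-1$ with $R$ donors to $R^2-1$ with many, and no number of donors lowers it further. A panel with the dimensions of the tobacco study, $n=38$ and $T_0=19$, identifies the effect with four drifting types ($T^*=16$). It does not with five ($T^*=26$).

\paragraph{Estimation.}
Suppose each observed average is estimated from an independent sample of $\nu$ individuals with finite variance. Under Theorem~\ref{thm:main}(c), the counterfactual is a rational function of $\obs$ whose denominator is nonzero almost everywhere. By the delta method, the plug-in estimator is $\sqrt\nu$-consistent and asymptotically normal, with $J$ and $T$ fixed.

\section{Auxiliary Covariates}\label{sec:aux}

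So far there has been one outcome. Shi et al.\ \cite{SSMB22} point out that other outcomes with the same causes, such as beer consumption, can serve as auxiliary covariates. Such an outcome satisfies \eqref{eq:model} with the same $p_j(t)$ and its own mechanisms. Under drift, auxiliary outcomes change the order of the required history.

\begin{proposition}\label{prop:aux}
Assume A1, A2$'$ and $n>R$, and suppose $R-2$ auxiliary outcomes are observed for all groups in the pre-treatment periods. If
\[
T_0\ge 2R-1+\frac{2R(R-1)}{n-R},
\]
then the effect is identified for almost all $\theta$ and mechanisms. If $T_0\le R$, then almost everywhere it is not identified, however many pre-treatment outcomes are observed.
\end{proposition}

The proof is in Appendix~\ref{app:props}. Thus with $n\ge2R$ donors the required history has order $R$, whereas a single outcome needs at least $R^2-1$ periods. With six auxiliary outcomes, a panel the size of the tobacco study accommodates eight drifting types.

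\section{Discussion \& Future Work}\label{sec:discussion}

We have shown that SC does not need stable populations. It is enough that populations change by a stable law, and the price is a longer history rather than more donors.

Several questions remain open. We expect $R^3$ periods to suffice when $n=R\le6$, but have not proved it. For $n>R$ we have not decided when the finite set at $T_0=T^*$ is a single point. The results also concern identification only. We give no efficient algorithm for the weights and no finite-sample bound, and the variance of the plug-in estimator may be large near the exceptional set. Finally, the transition rates are assumed constant, and a sensitivity analysis for slowly changing rates would be useful.

\appendix

\section{Algebraic Preliminaries}\label{app:prelim}

A point is \emph{generic} if its free coordinates are algebraically independent over $\Q$. Almost every real point is generic. A polynomial identity with rational coefficients that holds at a generic point holds everywhere. A matrix of such polynomials attains its maximal rank at every generic point.

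We say that a vector or matrix lies in a field, or is algebraic over it, if all its entries do or are. Its \emph{conjugates} over a field $F\subset\CC$ are its images under the automorphisms of $\CC$ that fix $F$. We use four standard facts.

\begin{description}
\item[(F1)] Let $\Psi$ be a polynomial map with rational coefficients and let $z$ be generic. The transcendence degree of $\Q(\Psi(z))$ is the rank of the Jacobian at $z$. The Zariski closure of the image of $\Psi$ is smooth at $\Psi(z)$, and its tangent space there is the image of that Jacobian.
\item[(F2)] Let $F$ be countable. A finite tuple with at most $\Delta$ conjugates over $F$ generates an algebraic extension of degree at most $\Delta$. In particular, a tuple with only one conjugate lies in $F$.
\item[(F3)] (B\'ezout inequalities \cite{Hei83,HS80}.) If $H$ is an irreducible affine variety, the intersection of $H^b$ with a linear space has at most $(\deg H)^b$ irreducible components. The common zero set in $\CC^\kappa$ of polynomials of degree at most $a$ has at most $a^\kappa$ irreducible components.
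\item[(F4)] (\cite[Section 1.3]{IK99}.) If $2m\le a$, the closure of the union of the spans of $m$ points on the rational normal curve of degree $a$ has degree $\binom{a-m+1}{m}$.
\end{description}

Assume $n\ge R$, and let $(\theta,\lambda)$ be generic, under either A2$'$ or A2$''$. Let $P(t)$ be the matrix with rows $p_j(t)$. A subscript $B$ selects the rows of the groups in $B$. Fix the reference donors $C=\{2,\dots,R+1\}$. The matrix $P_C(t)$ is invertible, since it is so for suitable stable populations. Put
\[
W(t)=P(t)P_C(t)^{-1},\qquad \beta(t)=\text{the first row of }W(t).
\]
These are defined for all $t\ge1$. If $y_t=P_C(t)\lambda_t$ is the vector of reference outcomes, then $(\mu_{jt})_j=W(t)y_t$. Define the fields
\[
\FF=\Q(\obs),\qquad \GG_k=\Q(\beta(1),\dots,\beta(k)).
\]

Starting the model one period later gives another generic parameter, because the transition matrices are invertible. So a polynomial in the outcomes and weights vanishes if and only if it vanishes after all time indices are increased by one. We call this \emph{shifting}.

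\begin{lemma}\label{lem:fields}
\begin{enumerate}
\item[(i)] If $\beta(T)$ is algebraic over $\FF$, then $\cM$ is finite. If $\beta(T)$ lies in $\FF$, then $\cM$ is a single point.
\item[(ii)] Let $t\le T_0$. If a row of $W(t)$ is algebraic over the field generated by the observed outcomes of the other periods, then that row lies in $\FF$.
\item[(iii)] If $[\GG_s:\GG_k]\le\Delta$ for all $s\ge k$, then every $\beta(t)$ lies in $\GG_{k+\lfloor\log_2\Delta\rfloor}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\mu_{1T}=\beta(T)y_T$, and $y_T$ is observed. So $\Phi(\obs,\mu_{1T})=0$ for a polynomial $\Phi$ over $\Q$ such that $\Phi(\obs,\cdot)$ is nonzero. In the second case we can take it to have degree one. By genericity the identity holds at every parameter. Hence every element of $\cM$ is a root of $\Phi(\obs,\cdot)$.

(ii) Call the row $w$ and the field $F$. The entries of $y_t$ are algebraically independent over $\Q(\theta,(\lambda_s)_{s\ne t})$, which contains $F$. They are therefore independent over the algebraic closure of $F$. Let $w'$ be a conjugate of $w$ over $\FF$. Both $y_t$ and $wy_t$ are observed, so $(w'-w)y_t=0$. Since $w'-w$ is algebraic over $F$, it is zero. Apply (F2).

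(iii) A proper extension has degree at least two. So $\GG_{s+1}=\GG_s$ for some $s\le k+\lfloor\log_2\Delta\rfloor$. Then $\beta(s+1)$ is a rational function of the preceding $s$ weight vectors. By shifting, so is every later one, and by induction all lie in $\GG_s$.
\end{proof}

\paragraph{Coordinates under A2$'$.}
Appendices~\ref{app:rank}--\ref{app:main} concern A2$'$. We allow complex parameters, subject only to $p_j(1)\one=1$ and $K_j\one=\one$. Each group then has $R^2-1$ free coordinates. Put
\[
m=R-1,\qquad e=J-R,\qquad d=J(R^2-1)-R(R-1).
\]
Then $d=e(R^2-1)+R^2(R-1)$, so $T^*=\lfloor d/e\rfloor$.

For an invertible $M$ with $M\one=\one$, the change of basis
\[
(p_j(1),K_j,\lambda_t)\mapsto(p_j(1)M,\;M^{-1}K_jM,\;M^{-1}\lambda_t)
\]
preserves all outcomes and all $W(t)$. The choice $M=P_C(1)^{-1}$ gives the \emph{normalized} parameter $(\bar\theta,\bar\lambda)$. Since $\bar P_C(1)=\Id$, $\bar\theta$ has $d$ free coordinates. Every $W(t)$ lies in $\Q(\bar\theta)$. Generically $p_j(1),\dots,p_j(R)$ form a basis, so $p_j(1),\dots,p_j(R+1)$ determine $K_j$ rationally.

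Let $x_j(t)\in\CC^m$ hold the first $m$ entries of $p_j(t)$. Under A2$'$, it is an orbit of an arbitrary affine map. Generically the linear part of this map has distinct eigenvalues $\rho_{ji}\notin\{0,1\}$, and
\begin{equation}\label{eq:spectral}
x_j(t)=\pi_j+\sum_{i=1}^m v_{ji}\rho_{ji}^t,\qquad \mu_{jt}=c_t+\ell_t^\top x_j(t).
\end{equation}
Here $\pi_j$ is the fixed point, $v_{j1},\dots,v_{jm}$ form an eigenbasis, and $(c_t,\ell_t)$ is an invertible linear function of $\lambda_t$. The \emph{spectral coordinates} $(\pi,v,\rho,c,\ell)$ determine $(\theta,\lambda)$ rationally and are equal in number to its free coordinates. They are therefore generic as well.

\section{The Rank of the Jacobian}\label{app:rank}

We need one rank calculation in two settings. Let $B$ be a set of $R+f$ groups with $f\ge1$, and let $I$ be a finite set of periods. Define $q$ and vectors $w_t,z_{ji}\in\CC^q$ by one of
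\[
\text{(I)}\quad q=m,\ w_t=\ell_t,\ z_{ji}=v_{ji};\qquad\qquad
\text{(II)}\quad q=1,\ w_t=z_{ji}=1 .
\]
Define subspaces of $\CC^B$ and $\CC^I$ by
\begin{align*}
V(t)&=\{(c+\ell^\top x_j(t))_{j\in B}:c\in\CC,\ \ell\in\CC^m\},\\
L&=\{(w_t^\top u)_{t\in I}:u\in\CC^q\},\\
E_j&=\sum_{i=1}^m\{(\rho_{ji}^t\,w_t^\top(u+\alpha t z_{ji}))_{t\in I}:u\in\CC^q,\ \alpha\in\CC\}.
\end{align*}
Thus $V(t)$ is the column space of $P_B(t)$. Among $B\times I$ arrays, let $\mathcal V$ be those whose column $t$ lies in $V(t)$ for every $t$. Let $\mathcal U$ be those whose row $j$ lies in $L+E_j$ for every $j$. Put
\[
\cW=\mathcal V+\mathcal U,\qquad h=m(q+1),\qquad r=R|I|+fq+|B|h .
\]
In setting (I) with all $J$ groups, differentiating \eqref{eq:spectral} shows that $\cW$ is the image of the Jacobian of $(\mu_{jt})_{j\le J,\,t\in I}$. In that case $q+h=R^2-1$ and $r=R|I|+d$.

\begin{lemma}\label{lem:rank}
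At generic parameters, in either setting:
\begin{enumerate}
\item[(i)] If $|I|\ge q+h$, then $\dim\cW\ge\min\{|B||I|,\,r\}$.
\item[(ii)] If $|I|>q+h$ and $\chi$ is the indicator of one cell, then $\dim(\cW+\CC\chi)\ge\min\{|B||I|,\,r+1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: slow drift.} Replace every $v_{ji}$ by $\epsilon v_{ji}$ in $V(t)$, leave $L$ and $E_j$ unchanged, and call the resulting space $\cW_\epsilon$. Rescaling $z_{ji}$ does not change $E_j$. So for $\epsilon\ne0$, $\cW_\epsilon$ is the space $\cW$ of the rescaled parameter. Its spanning vectors are polynomial in $\epsilon$ and the parameters. By semicontinuity of rank, it suffices to prove the bounds for $\cW_0$ at one parameter value.

Take $w_t=(1,t,\dots,t^{q-1})^\top$ and $z_{ji}=(0,\dots,0,1)^\top$. Then $L$ consists of the polynomials in $t$ of degree below $q$. Also $E_j=\sum_iE(\rho_{ji})$, where $E(\rho)$ is spanned by the sequences $\rho^tt^a$, $0\le a\le q$.

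\emph{Step 2: transversality.} We claim that for any subspace $Q\subseteq\CC^I$ and all but finitely many $\rho$,
\[
\dim(Q+E(\rho))=\min\{|I|,\ \dim Q+q+1\}.
\]
Choose a basis $\omega_1,\omega_2,\dots$ of the annihilator of $Q$ whose first nonzero positions $t_1,t_2,\dots$ are distinct. The gain in dimension is the rank of the matrix $\big(\sum_t\omega_i(t)\rho^tt^a\big)_{i,a}$. Divide row $i$ by $\omega_i(t_i)\rho^{t_i}$. The result is polynomial in $\rho$, and at $\rho=0$ it is the Vandermonde matrix $(t_i^a)$, which has maximal rank. This proves the claim.

Choosing $\rho_{j1},\dots,\rho_{jm}$ in turn, we can therefore arrange, for any given $Q$, that
\begin{equation}\label{eq:transverse}
\dim(L+E_j)=q+h,\qquad \dim(Q+E_j)=\min\{|I|,\ \dim Q+h\}.
\end{equation}
In particular $\dim E_j=h$ and $E_j\cap L=0$.

\emph{Step 3: filling rows.} We choose $b_j\in\CC^f$ and the $\rho_{ji}$ so that
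\begin{equation}\label{eq:fill}
\dim\Big(\CC^f\otimes L+\sum_{j\in B}b_j\otimes E_j\Big)\ge\min\{f|I|,\ fq+|B|h\}.
\end{equation}
View tensors as $f\times I$ arrays, and let $\mathbf e_a$ be the standard basis vectors of $\CC^f$. For a space $\cN$ of arrays, let $\cN_a$ consist of the $a$th rows of those members whose earlier rows vanish. Then $\dim\cN=\sum_a\dim\cN_a$.

Start with $\cN=\CC^f\otimes L$ and add one group at a time. We maintain an index $a$, initially $1$, with two properties: $\cN_i=\CC^I$ for $i<a$, and in every member of $\cN$ the rows after row $a$ lie in $L$. For the next group $j$, arrange \eqref{eq:transverse} with $Q=\cN_a$. There are three cases.
\begin{itemize}
\item If $\dim\cN_a+h\le|I|$, take $b_j=\mathbf e_a$. Since $E_j\cap\cN_a=0$, the dimension grows by $h$. Keep $a$.
\item If $\dim\cN_a+h>|I|$ and $a<f$, take $b_j=\mathbf e_a+\mathbf e_{a+1}$. Row $a+1$ of any member of $\cN\cap(b_j\otimes E_j)$ lies in $L\cap E_j=0$, so the dimension grows by $h$. The new $\cN_a$ contains $Q+E_j=\CC^I$. Increase $a$ by one.
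\item If $\dim\cN_a+h>|I|$ and $a=f$, take $b_j=\mathbf e_f$. Then $\cN$ becomes the whole space, and the remaining choices are arbitrary.
\end{itemize}
This proves \eqref{eq:fill}.

For (ii), let the cell be $(j_0,t_0)$ and let $\iota\in\CC^I$ be the indicator of $t_0$. It is not in $L$, since it has at least $q$ zeros. Start instead from $\CC^f\otimes L+\CC\,\mathbf e_1\otimes\iota$, and treat $j_0$ first. As $q+1+h\le|I|$, the first case applies and $b_{j_0}=\mathbf e_1$. So \eqref{eq:fill} holds with $\CC\,b_{j_0}\otimes\iota$ added on the left and $fq+|B|h+1$ in place of $fq+|B|h$.

\emph{Step 4: choosing the populations.} By semicontinuity we may perturb the $b_j$ so that any $f$ of them are independent. Since $|B|>f$, they satisfy a linear relation with no zero coefficient. Rescaling them changes none of the spaces above, so we may assume $\sum_jb_j=0$.

The kernel $V$ of the surjection $\CC^B\to\CC^f$, $u\mapsto\sum_ju_jb_j$, has dimension $R$ and contains $\one$. Choose the $\pi_j$ so that $V(t)=V$ when $\epsilon=0$. Now apply the surjection to each column of an array. The kernel of this map is $\mathcal V$, of dimension $R|I|$. The image of $\cW_0$ is the space in \eqref{eq:fill}, and the image of $\chi$ is $b_{j_0}\otimes\iota$. Both bounds follow.
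\end{proof}

\begin{lemma}\label{lem:finite}
If $T\in I\subseteq\{1,\dots,T\}$ and $|I|>T^*$, then $\bar\theta$ is algebraic over the field generated by the observed outcomes of the periods in $I$.
\end{lemma}

\begin{proof}
We have $|I|\ge R^2$ and $e|I|\ge d+1$. Use Lemma~\ref{lem:rank}(ii) in setting (I), with the cell $(1,T)$. The Jacobian of the observed outcomes has rank $\dim(\cW+\CC\chi)-1\ge R|I|+d$. By (F1), their field has at least this transcendence degree. It is contained in $\Q(\bar\theta,(\bar\lambda_t)_{t\in I})$, which has $R|I|+d$ generators. So the extension is algebraic.
\end{proof}

\section{From Weights to Dynamics}\label{app:dynamics}

The next lemma bounds the number of dynamics that share a given stretch of weights.

\begin{lemma}\label{lem:degree}
Let $B\supset C$ have $R+f$ groups, $f\ge1$, and let $k\ge2R-1+2R(R-1)/f$. Then $\Q(\bar\theta_B)$ has degree at most $\binom{k-R}{m}^{|B|}$ over $F=\Q(W_B(1),\dots,W_B(k))$.
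\end{lemma}

\begin{proof}
The hypothesis says $f(k-1)\ge2m|B|$. In particular $k\ge2m+2$. Let $H\subset\CC^k$ be the Zariski closure of the set of sequences $a_0+\sum_{i=1}^ma_i\rho_i^t$. Taking the first term and the successive differences identifies $H$ linearly with the product of $\CC$ and the cone over the variety in (F4), with $a=k-2$. Hence $\deg H=\binom{k-R}{m}$.

Use setting (II) with $I=\{1,\dots,k\}$, and put $Z=H^B\cap\mathcal V$. This set depends only on $W_B(1),\dots,W_B(k)$. It contains the $R$-dimensional linear space
\[
\Lambda_\theta=\{(p_j(t)g)_{j\in B,\,t\le k}:g\in\CC^R\}.
\]
We claim that $\Lambda_\theta$ is an irreducible component of $Z$. Consider its point given by the first coordinates of the $x_j(t)$. By \eqref{eq:spectral} and (F1), the tangent space of $H^B$ at this point is $\mathcal U$. So the tangent space of $Z$ lies in $\mathcal U\cap\mathcal V$. The hypothesis gives $r\le|B|k$, so Lemma~\ref{lem:rank}(i) yields
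\[
\dim(\mathcal U\cap\mathcal V)\le|B|(2m+1)+Rk-(Rk+f+2m|B|)=R .
\]
Every component through the point thus has dimension at most $R$, which proves the claim.

Let $\theta'$ be a conjugate of $\theta$ over $F$. It is generic and has the same $Z$, so $\Lambda_{\theta'}$ is also a component of $Z$. This component determines the normalization of $\theta'_B$. Indeed, column $s$ of the normalized matrices $\bar P'_B(t)$, $t\le k$, forms the unique array in $\Lambda_{\theta'}$ whose restriction to $C$ at time $1$ is the $s$th unit vector. Since $k\ge R+1$, these matrices determine the transition matrices.

So $\bar\theta_B$ has no more conjugates over $F$ than $Z$ has components. Apply (F3) and (F2).
\end{proof}

With more than $R$ donors we can remove the remaining ambiguity. The reason is that a time-varying change of basis cannot send all Markov paths to Markov paths.

\begin{lemma}\label{lem:preserve}
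Let $M_1,\dots,M_{R+2}$ be invertible with $M_t\one=\one$. For complex $p,K$ with $p\one=1$ and $K\one=\one$, put
\[
p(t)=pK^{t-1},\qquad u(t)=p(t)M_t,\qquad \delta_s=\det(u(s),\dots,u(s+R-1)).
\]
If $\delta_1\delta_3=\delta_2^2$ for all such $p,K$, then $M_1=\dots=M_{R+1}$.
\end{lemma}

\begin{proof}
All row vectors chosen below have entries summing to one. Suppose $M_1\ne M_s$ for some $2\le s\le R$. Choose $a$ such that $p(1)=aM_1^{-1}$ and $p(s)=aM_s^{-1}$ are distinct, and hence independent. Choose the other $p(t)$, $t\le R+1$, so that $p(1),\dots,p(R)$ form a basis and $\delta_2\ne0$. Each requirement is a nonempty Zariski-open condition, so both can be met. The equations $p(t)K=p(t+1)$, $t\le R$, define a matrix with $K\one=\one$. But $u(1)=u(s)$, so $\delta_1=0$, a contradiction.

We may thus assume $M_1=\dots=M_R=\Id$. Take independent vectors $a_1,\dots,a_{R-1}$, a matrix $K$ with $K\one=\one$ that permutes them cyclically, and $p=a_{R-1}$. Then $(p(2),\dots,p(R+1))=(a_1,\dots,a_{R-1},a_1)$. Since $u(1)=u(R)$, we have $\delta_1=0$, and so $\delta_2=0$. This says that $a_1M_{R+1}$ lies in the span of $a_1,\dots,a_{R-1}$. That span can be any hyperplane containing $a_1$. Hence $a_1M_{R+1}$ is a multiple of $a_1$, and equals $a_1$ because both sum to one. As $a_1$ was arbitrary, $M_{R+1}=\Id$.
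\end{proof}

\begin{lemma}\label{lem:unique}
Let $n>R$ and $k\ge2R-1+2R(R-1)/(n-R)$. If a countable field $F'$ contains $W(t)$ for $t\le R+2$ and $W_D(t)$ for $t\le k$, then it contains $\bar\theta$.
\end{lemma}

\begin{proof}
Let $\varphi$ be an automorphism of $\CC$ fixing $F'$, and put $F=\Q(W_D(1),\dots,W_D(k))$. By Lemma~\ref{lem:degree} with $B=D$, both $\bar\theta_D$ and $\varphi(\bar\theta_D)$ are algebraic over $F\subseteq\Q(\theta_D)$. So are the matrices
\[
M_t=\bar P_C(t)^{-1}\varphi(\bar P_C(t)).
\]
They are invertible, with $M_t\one=\one$ and $M_1=\Id$. Since $\varphi$ fixes $W(t)$, we have $\varphi(\bar P(t))=\bar P(t)M_t$ for $t\le R+2$.

In particular $\bar p_1(t)M_t$ is an orbit of $\varphi(\bar K_1)$. Its successive determinants satisfy $\delta_{s+1}=\delta_s\det\varphi(\bar K_1)$, so $\delta_1\delta_3=\delta_2^2$. The free coordinates of $(\bar p_1(1),\bar K_1)$ are algebraically independent over $\Q(\theta_D)$, and hence over the entries of the $M_t$. The identity therefore holds for all $(p,K)$.

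By Lemma~\ref{lem:preserve}, $M_t=\Id$ for $t\le R+1$. So $\varphi$ fixes $\bar P(1),\dots,\bar P(R+1)$, and hence $\bar\theta$. Apply (F2).
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}

For (a)--(c), take a generic real parameter. It lies in the interior of the parameter space.

\paragraph{Part (a).}
Use Lemma~\ref{lem:rank}(i) in setting (I), with $I=\{1,\dots,T^*\}$. Since $T^*\ge R^2-1$ and $eT^*\le d$, the space $\cW$ is everything. By (F1), the outcomes of a generic panel of length $T^*$ are algebraically independent. The same then holds for any length $T\le T^*$. By (F1) again, the real map $(\theta,\lambda)\mapsto(\mu_{jt})_{j\le J,\,t\le T}$ is a submersion at the true parameter. So $\mu_{1T}$ can vary over an interval while $\obs$ stays fixed.

\paragraph{Part (b).}
By Lemma~\ref{lem:finite} with $I=\{1,\dots,T\}$, $\beta(T)$ is algebraic over $\FF$. Apply Lemma~\ref{lem:fields}(i).

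\paragraph{Part (c).}
For $t\le T_0$, the set $\{1,\dots,T\}\setminus\{t\}$ has $T_0>T^*$ elements. Lemma~\ref{lem:finite} and Lemma~\ref{lem:fields}(ii) give
\begin{equation}\label{eq:past}
W(1),\dots,W(T_0)\ \text{ lie in }\ \FF .
\end{equation}
It remains to show that $\beta(T)$ lies in $\FF$. Lemma~\ref{lem:fields}(i) then gives uniqueness. The rational expressions for $\beta(1),\dots,\beta(T)$ are valid at every generic parameter, and we give weight zero to donors outside $C$.

\emph{Case $n>R\ge3$.} Here $e\ge2$ and $T_0\ge R^2\ge R+2$. We apply Lemma~\ref{lem:unique} with $k=T_0$, which requires $T_0\ge2R-1+2R(R-1)/(e-1)$. We know that $T_0>R^2-1+R^2(R-1)/e$. This suffices when $R(e-1)\ge2e$, which covers everything except $R=3$, $e=2$. There $T_0\ge18$ and the requirement is $17$.

\emph{Case $n>R=2$.} The column space of $P_D(T)$ is spanned by $\one$ and the observed donor outcomes at time $T$. So $W_D(T)$ also lies in $\FF$. We apply Lemma~\ref{lem:unique} with $k=T$. Its hypotheses hold because $T_0\ge4$ and, for every $e\ge2$,
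\[
T\ge5+\lfloor4/e\rfloor\ge3+4/(e-1).
\]

\emph{Case $n=R$.} Now $W(t)$ consists of $\beta(t)$ and an identity matrix. Apply Lemma~\ref{lem:degree} to all groups, with $k=2R^2-1$. For every $s\ge k$ it gives
\[
[\GG_s:\GG_k]\le\Delta_R:=\binom{(2R+1)(R-1)}{R-1}^{R+1}.
\]
By Lemma~\ref{lem:fields}(iii) and \eqref{eq:past}, it suffices that $T_0\ge L_R:=2R^2-1+\lfloor\log_2\Delta_R\rfloor$. For small $R$ the values are as follows.
\[
\begin{array}{c|cccccc}
R&2&3&4&5&6&7\\\hline
\Delta_R&5^3&91^4&2925^5&135751^6&8259888^7&622614630^8\\
L_R&13&43&88&151&231&330
\end{array}
\]
This gives the five stated bounds, and $L_7\le7^3$. For $R\ge8$ we have $3(2R+1)\le2^{R-2}$. The inequality $\binom ab\le(3a/b)^b$ then gives
\[
L_R\le2R^2-1+(R^2-1)(R-2)=R^3-R+1\le R^3=T^*+1 .
\]

\paragraph{Part (d).}
Here $e=1$, $m\ge2$ and $T_0=d$, and each $V(t)$ is a hyperplane in $\CC^J$. Let $\mathcal X$ be the set of complex triples $(\theta,\theta',(\mu_{\cdot t})_{t\le T_0})$ such that
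\begin{itemize}
\item $P_C(t)$ and $P'_C(t)$ are invertible and $V(t)\ne V'(t)$, for all $t\le T$;
\item $\mu_{\cdot t}\in V(t)\cap V'(t)$ for all $t\le T_0$.
\end{itemize}
A triple determines pre-treatment mechanisms for both $\theta$ and $\theta'$. Call it \emph{regular} if the Jacobian of the pre-treatment panel is surjective at $\theta$ and its mechanisms. This is a Zariski-open condition.

We first construct one regular triple. The proof of Lemma~\ref{lem:rank}(i), with $I=\{1,\dots,d\}$, gives a point with $\ell_t=(1,t,\dots,t^{m-1})^\top$ at which $\cW_0$ is the whole space. Keep $\ell$, and perturb $(\pi,v,\rho)$ so that the donors' $\pi_j$ are affinely independent, each $(v_{ji})_i$ is a basis, and no $\rho_{ji}$ is zero. Let $\theta_\epsilon$ be the parameter with spectral coordinates $(\pi,\epsilon v,\rho)$, for $\epsilon\ne0$. Let $\theta'$ keep each donor at $\pi_j$ and move the target by translation,
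\[
x'_1(t)=\pi_1+(t,-1,0,\dots,0)^\top .
\]
The displacement is nonzero and is annihilated by $\ell_t$. So at $\epsilon=0$ the hyperplanes $V(t)$ and $V'(t)$ are distinct, and both contain $(\ell_t^\top\pi_j)_j$. For small $\epsilon$ their intersection varies continuously, and we can choose $\mu_{\cdot t}$ in it converging to this vector. The corresponding mechanisms for $\theta_\epsilon$ converge to $(0,\ell_t)$. By semicontinuity $\cW_\epsilon$ is still the whole space. By the chain rule, the triple is regular.

The set $\mathcal X$ is a vector bundle, defined over $\R$, over a Zariski-open subset of an affine space. Its real points with $\theta,\theta'$ interior to $\Theta$ are therefore Zariski dense, and one of them is regular. At that point $\beta(T)\ne\beta'(T)$. Choose a real $y$ with $\beta(T)y\ne\beta'(T)y$, and set $\lambda_T=P_C(T)^{-1}y$ and $\lambda'_T=P'_C(T)^{-1}y$.

The two parameters now share $\obs$ and have different counterfactuals. The map to $\obs$ is a submersion at $(\theta,\lambda)$, because the triple is regular and $P_C(T)$ is invertible. Hence every parameter near $(\theta',\lambda')$ shares its data with a parameter near $(\theta,\lambda)$, and their counterfactuals differ.

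\paragraph{Too few donors.}
If $n<R$, then generically $p_1(T)$ lies outside the span of the donors' $p_j(T)$. Choose $g$ with $P_D(T)g=0$ and $p_1(T)g\ne0$. Adding multiples of $g$ to $\lambda_T$ leaves $\obs$ unchanged and gives every value of $\mu_{1T}$. \qed

\section{Proof for Theorem~\ref{thm:migration}}\label{app:migration}

\paragraph{Part (a).}
Let the parameter be generic. We first recover a stretch of weights and then extrapolate it.

Let $F_t$ be the field generated by the outcomes of groups $1,\dots,R+1$ through period $t$, with $F_0=\Q$. Its transcendence degree is at most $\kappa+Rt$. So for some $t\le\kappa+1$, the $R+1$ numbers $(\beta(t)y_t,y_t)$ satisfy a nonzero polynomial $\Phi(z_0,z)$ over $F_{t-1}$. The entries of $y_t$ are algebraically independent over $F_{t-1}(\beta(t))$, so $z_0-\beta(t)z$ divides $\Phi$. The same holds for each conjugate of $\beta(t)$ over $F_{t-1}$. There are thus finitely many conjugates, and $\beta(t)$ is algebraic over $F_{t-1}$. By shifting, this holds for every $t$ with $\kappa<t\le T_0$. Lemma~\ref{lem:fields}(ii) puts all these $\beta(t)$ in $\FF$.

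Every $\GG_s$ has transcendence degree at most $\kappa$. So $\GG_{k+1}$ is algebraic over $\GG_k$ for some $k\le\kappa$. By shifting, every $\beta(t)$ is algebraic over $\GG_\kappa$. To bound the degree, let $Z\subseteq\CC^\kappa$ be the set of $\theta'$ that solve
\[
p'_1(t)=\beta(t)P'_C(t),\qquad t\le\kappa,
\]
after multiplying by the masses of the $R+1$ groups involved. The entries of $N'(t)$ have degree $t$ in $\theta'$, so these equations have degree at most $(R+1)\kappa$. By (F3), $Z$ has at most $\Delta=((R+1)\kappa)^\kappa$ components.

Fix $s\ge\kappa$, and let $Z^\circ$ be the open part of $Z$ on which all group masses and all $\det P'_C(t)$, $t\le s$, are nonzero. It contains every conjugate of $\theta$ over $\GG_\kappa$. On $Z^\circ$ we have $\beta'(t)=\beta(t)$ for $t\le\kappa$. Each entry of $\beta(t)$, $t\le s$, is a root of a nonzero polynomial with coefficients in $\Q[\beta(1),\dots,\beta(\kappa)]$. By genericity the corresponding entry of $\beta'(t)$ is a root of the same polynomial throughout $Z^\circ$. It thus takes finitely many values, and is constant on each irreducible component. By (F2), $[\GG_s:\GG_\kappa]\le\Delta$.

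Lemma~\ref{lem:fields}(iii) now puts $\beta(T-\kappa)$ in $\GG_{k'}$, where $k'=\kappa+\lfloor\log_2\Delta\rfloor$. Shifting $\kappa$ times puts $\beta(T)$ in $\Q(\beta(\kappa+1),\dots,\beta(\kappa+k'))$. This field lies in $\FF$, because $\kappa+k'\le T_0$. Apply Lemma~\ref{lem:fields}(i).

\paragraph{Part (b).}
Fix $\theta$ satisfying A3$'$. For almost every $\lambda$, its entries are algebraically independent over $\Q(\theta)$. Let $(\theta',\lambda')$ reproduce $\obs$, and let $V(t),V'(t)$ be the column spaces of $P(t),P'(t)$.

Call $t\le T_0$ \emph{bad} if $V(t)\not\subseteq V'(t)$. At a bad period, $P(t)\lambda_t\in V'(t)$ imposes a nontrivial linear equation on $\lambda_t$ over $\Q(\theta,\theta')$. Adjoining $\theta'$ lowers the transcendence degree of $\lambda$ by at most $\kappa$. So at most $\kappa$ periods are bad. At the others $V'(t)=V(t)$, since $\dim V(t)=R$. By the bound on $T_0$, this equality holds on $b=\binom{JR+R}{R+1}^2$ consecutive periods.

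Append one column of $P'(t)$ to $P(t)$, multiply each row $j$ by $(N_j(t)\one)(N'_j(t)\one)$, and take any minor of order $R+1$. This is a fixed form of bidegree $(R+1,R+1)$ evaluated at $(N(t),N'(t))$. Such forms make up a space of dimension $b$, on which the substitution $(N,N')\mapsto(NA,N'A')$ acts linearly. By the Cayley--Hamilton theorem, the minor satisfies a monic linear recurrence of order $b$ in $t$. It has $b$ consecutive zeros, so it vanishes at all later times, including $T$.

Hence $V'(T)\subseteq V(T)$. By A3$'$, a vector in $V(T)$ is determined by its donor coordinates. Therefore $\mu'_{1T}=\mu_{1T}$. \qed

\section{Proofs for the Propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Each minor is a polynomial in the parameters, so one example suffices. Let everyone start in type $1$. In group $j$, let type $1$ persist with probability $\rho_j\in(0,1)$ and otherwise move permanently to type $2$, with the $\rho_j$ distinct. If $\lambda_t$ is the indicator of type $1$, then $\mu_{jt}=\rho_j^{t-1}$. All minors of this matrix are generalized Vandermonde determinants with distinct positive nodes, and so are nonzero.

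If $n<T$, the $J$ rows are independent, which rules out \eqref{eq:fixed}. If $n\ge T$, the donor rows span $\R^T$, so weights can match the target's history together with any final value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aux}]
Take all parameters generic, and let $\FF$ be generated by all observed outcomes, including the auxiliary ones. For $t\le T_0$, the vector $\one$ and the $R-1$ observed vectors span the column space of $P(t)$. So $W(t)$ lies in $\FF$. The hypothesis implies $T_0\ge2R\ge R+2$. By Lemma~\ref{lem:unique} with $k=T_0$, $\beta(T)$ lies in $\FF$. The proof of Lemma~\ref{lem:fields}(i) applies unchanged.

If $T_0\le R$, then $p_1(1),\dots,p_1(T_0)$ are independent. Choose a column vector $g$ with $p_1(t)g=0$ for $t<T_0$ and $p_1(T_0)g=1$. Choose a small row vector $a$ with $a\one=0$ and $a\lambda_T\ne0$. Then $K_1+ga$ is stochastic. It leaves every pre-treatment distribution unchanged and moves $\mu_{1T}$ by $a\lambda_T$.
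\end{proof}

\end{document}
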